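# Learning Growth Optimal Investment with Transaction Costs in Diffusion Markets with Unknown Measurable Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-only investment under proportional transaction costs is studied in a continuously observed diffusion market. The state of the market is a signal, a Brownian motion with drift on the $p$-dimensional torus. The volatilities are known and smooth. The drift of the driving noise is unknown, and is only assumed to be a bounded measurable function of the signal. We show that the stationary Bellman rule, recomputed from a kernel estimate at doubling times, trails any other strategy by at most $T^{\gamma+o(1)}$ in log wealth, in expectation and with probability 1, where $\gamma=\max\{p/(p+4),\,1-2/p\}$. For every positive cost there is a choice of the known coefficients for which this exponent is minimax optimal, and for which the minimax regret becomes linear when the cost is removed.

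## 1 Introduction

This paper is about the growth that an investor loses by having to learn the market while trading in it. Without commissions the best strategy for a known market is the log-optimal portfolio (Algoet and Cover [1]). In stationary ergodic markets its growth rate can be reached from data, for example by kernel rules (Györfi, Lugosi and Udina [9]). Such results give no speed of convergence, and in nonparametric statistics a speed normally requires a smoothness assumption.

With proportional commissions the problem becomes one of Markov control, see Schäfer [19] and Palczewski and Stettner [18]. Györfi and Vajda [10] built almost surely optimal strategies from the discounted Bellman equation. They assumed a Markov market with bounded returns and a known kernel, but no continuity of that kernel, and they asked for a data-driven version of their stationary rule. Györfi and Walk [11] gave empirical strategies that are optimal in the limit under regularity conditions. Regret bounds are known against restricted competitors, such as constant rebalanced portfolios (Blum and Kalai [3]) and two-asset interval policies (Iyengar [13]). Lee [15] obtained logarithmic regret for linear profits in parametric mean-reverting markets. We know of no earlier nonparametric regret rate against the growth optimal strategy of a Markov market with costs.

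We show that the commission can take the place of smoothness. Our market is driven by a diffusing signal on the $p$-dimensional torus, with known smooth volatilities and an unknown bounded measurable drift. Such a drift cannot be estimated uniformly well in mean square, and without commissions the minimax regret can be linear in time. Yet under any fixed positive commission, an empirical version of the stationary rule of [10] loses at most

$$T^{-4/(p+4)+o(1)}\quad (p\le4),\qquad\qquad T^{-2/p+o(1)}\quad(p\ge4)$$

in growth rate, for any number of assets. Both exponents are sharp for a suitable choice of the known coefficients. The first is the classical exponent for estimating a twice differentiable regression function (Stone [20]). The main step is a stability theorem: a drift error $v+\Delta w$, where $\Delta$ is the Laplacian, costs essentially $\|v\|_\infty^2+\|w\|_\infty$ per unit time.

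Several earlier ideas are related. Costs regularize one-period portfolio estimates (Olivares-Nadal and DeMiguel [17]) and reduce the weight given to fast signals (Gârleanu and Pedersen [8]). The averaging of irregular drifts by noise goes back to Zvonkin [22]. Ellipticity speeds up the estimation of invariant densities (Dalalyan and Reiß [6]) and policy evaluation (Mou [16]). Nonparametric rates for impulse and reflection control appear in [5] and [4]. Wang, Blanchet and Glynn [21] derive fast rates for plug-in policies from growth and margin conditions. We impose no such conditions, and use no information about the shape of the no-trade region.

Section 2 describes the market and Section 3 the control problem. Section 4 contains the strategies and the theorems. A summary forms Section 5, and the proofs are collected in Section 6.

## 2 Mathematical Setup: A Diffusion Market with Transaction Cost

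There are $d\ge2$ assets with price vector $\mathbf s_t$, and a signal $Y_t\in\mathbb T^p=\mathbb R^p/\mathbb Z^p$ with an arbitrary starting point. Let $W$ be a standard Brownian motion in $\mathbb R^m$, $m\ge p$. For a vector in $\mathbb R^m$, a prime denotes its first $p$ coordinates. The market is

$$dG_t=a(Y_t)\,dt+dW_t,\qquad dY_t=dG_t',\qquad d\log\mathbf s_t=\rho(Y_t)\,dt+\sigma(Y_t)\,dG_t .\tag{1}$$

The investor observes $Y_0$ and $G$, which generate the filtration $(\mathcal F_t)$. We write $\|\cdot\|$ for the supremum norm and assume that

(i) $\rho:\mathbb T^p\to\mathbb R^d$ is Lipschitz, $\sigma:\mathbb T^p\to\mathbb R^{d\times m}$ is $C^2$, and both are known;

(ii) the unknown drift $a$ belongs to the class $\mathcal A_\Lambda$ of measurable functions with $\|a\|\le\Lambda$, where $\Lambda$ is known.

The law $\mathbb P_a$ of (1) is defined by Girsanov's theorem. These laws are equivalent on every finite horizon.

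*Remark 1.* Take $m=p+d$, $\rho=0$ and $\sigma=(0,\Sigma)$ with $\Sigma$ invertible. Then the drift of the signal and the expected log returns are all unknown bounded functions of the signal, and observing $G$ means observing the signal and the prices. A general $\sigma$ allows stochastic volatility and correlation with the signal. It may be degenerate.

The holdings, in dollars, form a row vector $\mathbf h\in\mathbb R_+^d\setminus\{0\}$, and $|\mathbf h|$ is the sum of its coordinates. Let $c_s$ and $c_p$ be the commission rates for sales and purchases, and put $e^\kappa=(1+c_p)/(1-c_s)$. We assume that

(iii) $0<\kappa<\infty$.

A *trade* replaces $\mathbf h$ by $\mathbf hM$, where $M$ is a nonnegative matrix with

$$M_{jj}+e^\kappa\sum_{l\ne j}M_{jl}=1\qquad(j=1,\dots,d).\tag{2}$$

Its *cost* is $\log(|\mathbf h|/|\mathbf hM|)\in[0,\kappa]$.

*Remark 2.* This is the cost model of [10], except that wasteful simultaneous buying and selling is permitted. Three properties follow directly from (2).

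- (T1) Trades on two accounts add up to a trade on the merged account.
- (T2) The product of two trade matrices is entrywise at most a trade matrix.
- (T3) Any proportions $\mathbf b$ can be reached at cost at most $\kappa$, by taking $M_{jl}=b_l/(b_j+e^\kappa(1-b_j))$.

A *strategy* starts from holdings of total value 1 and makes adapted trades at stopping times, finitely many in each bounded interval. Its wealth after trading at time $t$ is $S_t$. The regret of a strategy with wealth $\hat S$, and the minimax regret, are

$$\mathrm{Reg}_T(a)=\sup\mathbb E_a\log S_T-\mathbb E_a\log\hat S_T,\qquad \mathcal R_T=\inf\sup_{a\in\mathcal A_\Lambda}\mathrm{Reg}_T(a).\tag{3}$$

The first supremum is over all strategies, so the competitor may know $a$. The infimum is over strategies chosen without knowledge of $a$.

## 3 The Related Markov Control Problem

Fix an integer $n\ge1$ and call the times $i/n$ *dates*. The signal at the dates and the return vectors $\mathbf X_i$ between consecutive dates form a homogeneous Markov chain. For a hypothetical drift $\hat a$ and the discount $\delta=n^{-2}$, consider the Bellman equation

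$$V(\mathbf h,y)=\max_M\ \mathbb E_{\hat a}\{U((\mathbf hM)\circ\mathbf X_1,Y_{1/n})\mid Y_0=y\},\qquad U=\delta\log|\mathbf h|+(1-\delta)V,\tag{4}$$

where $\circ$ is the coordinatewise product.

The difference $V-\log|\mathbf h|$ depends only on the proportions $\mathbf h/|\mathbf h|$ and on $y$. In terms of it, (4) is the discounted equation of [10]. Its right side is a contraction on the bounded functions that are continuous in the proportions and measurable in $y$. Hence there is a unique solution of this kind, which is the limit of value iteration, and a measurable maximizer exists (cf. [12]).

*Remark 3.* The usual perturbation argument for (4) compares transition kernels in total variation or relative entropy, and so needs $a-\hat a$ to be small in an integral norm. No estimate achieves this uniformly over $\mathcal A_\Lambda$. We need a bound that remains small for errors of order one, provided that they oscillate.

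## 4 Empirical Portfolio Selection Algorithms

**Strategy 1.** Given $\hat a$ and $n$, trade at every date with a maximizer of (4), evaluated at the current holdings and signal.

This rule is recursive and time invariant. The first theorem describes its performance when $\hat a$ is wrong.

**Theorem 1.** *Assume (i) and (iii). For all $\Lambda,\eta>0$ there are $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $a,\hat a\in\mathcal A_\Lambda$ satisfy, in the sense of distributions,*

$$a-\hat a=v+\Delta w,\qquad \|v\|^2\le\varepsilon,\quad\|w\|\le\varepsilon.\tag{5}$$

*Let $\hat S$ be the wealth of Strategy 1 with drift $\hat a$ and $n\ge\varepsilon^{-2}$. Then for every strategy with wealth $S$, all $T>0$ and all $x\ge1$,*

$$\mathbb P_a\Big\{\sup_{t\le T}\log\frac{S_t}{\hat S_t}>C\,(T\varepsilon^{1-\eta}+x)\Big\}\le e^{-x}.$$

*Remark 4.* A sinusoidal error of amplitude one and wavelength $\ell$ satisfies (5) with $\varepsilon$ of order $\ell^2$. This is the time in which the signal crosses one wavelength. A successful investor has bounded turnover per unit time, and so moves on average only a fraction of order $\ell^2$ of the capital during a crossing.

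**Strategy 2.** Let $\phi_t$ be the transition density of Brownian motion on $\mathbb T^p$. Do not trade before time 2. At each time $T=2,4,8,\dots$ put $r=(\log^2T/T)^{2/p}$, and let $\hat a(y)$ be the projection of

$$\frac{\int_0^T\phi_r(y-Y_t)\,dG_t}{\int_0^T\phi_r(y-Y_t)\,dt}\tag{6}$$

onto the ball of radius $\Lambda+1$. During $[T,2T)$ follow Strategy 1 with this $\hat a$ and with $n=T^2$.

Put

$$\gamma=\max\Big\{\frac p{p+4},\ 1-\frac2p\Big\}.$$

**Theorem 2.** *Assume (i)–(iii), and let $\hat S$ be the wealth of Strategy 2. For every $\eta>0$ there is a $C$ such that*

$$\sup_{a\in\mathcal A_\Lambda}\mathrm{Reg}_T(a)\le CT^{\gamma+\eta}\qquad(T\ge1).$$

*Moreover, for every $a\in\mathcal A_\Lambda$ and every strategy with wealth $S$,*

$$\limsup_{T\to\infty}\ T^{-\gamma-\eta}\log\frac{S_T}{\hat S_T}\le0\qquad\mathbb P_a\text{-a.s.}$$

*Remark 5.* Since $\gamma<1$, Strategy 2 is optimal on trajectories in the sense of [10]. Its estimate is deliberately undersmoothed: a kernel window contains only about $\log^2T$ time units of data.

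**Theorem 3.** *For all $d\ge2$, $m\ge p\ge1$ and $\Lambda,\kappa>0$ there are smooth $\rho,\sigma$ and a constant $c>0$ such that, for all large $T$,*

$$\mathcal R_T\ge cT^\gamma .$$

*For the same $\rho,\sigma,\Lambda$ and no transaction cost, $\mathcal R_T\ge cT$ for all large $T$.*

*Remark 6.* In this market $\mathcal R_T=T^{\gamma+o(1)}$. For other known coefficients the regret may be smaller. When $p\le4$, the drifts used for the first lower bound are bounded in $C^2$, so assuming two derivatives would not improve the exponent.

## 5 Summary

For the diffusion market (1) with known smooth coefficients, a positive commission makes the optimal growth rate learnable at a polynomial speed, uniformly over all measurable drifts with a given bound. A kernel estimate inserted into the stationary Bellman rule attains the best exponent possible in this generality. We have not treated unknown volatilities, noncompact signals, the dependence of the constants on $\kappa$, or the numerical solution of (4). The exact exponent in the special case of Remark 1 also remains open.

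## 6 Proofs

The positive constants $c,C$ may depend on $d,m,p,\rho,\sigma,\kappa,\Lambda,\eta$, but not on the drifts, the strategies, $n$, $\varepsilon$ or $T$. Besides standard stochastic calculus we use two published results.

*Energy inequality* [7, Chapter VI]. Suppose that an adapted random measure on a time interval has, from any stopping time on, a mass with conditional mean at most $K$. Then its total mass has $q$-th moment at most $q!K^q$. If $K<1$, the exponential of the mass therefore has mean at most $1/(1-K)$.

*Gaussian bounds* [2]. For a bounded measurable drift and $0<t\le1$, the transition density of $Y$ lies between $c\phi_{ct}$ and $C\phi_{Ct}$. Consequently, for $t\ge1$ it lies between $c$ and $C$, and it converges uniformly and exponentially fast to an invariant density $\pi$ with $c\le\pi\le C$.

Between trades, log wealth is an Itô process with bounded coefficients. Thus, under any bounded drift and on any interval $I$,

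$$\text{the increment of log wealth plus the cost paid has conditional mean }O(|I|).\tag{7}$$

**Lemma 1.** *For fixed $y$, the function $V$ has the following properties, and so does $U$.*

*(a) $|V(\mathbf h)-V(\tilde{\mathbf h})-\log(|\mathbf h|/|\tilde{\mathbf h}|)|\le\kappa$.*

*(b) The map $z\mapsto V(\mathbf h\circ e^z)$ is 1-Lipschitz, and there is a probability vector $\beta$ with $|V(\mathbf h\circ e^z)-V(\mathbf h)-\beta\cdot z|\le C|z|^2$ for all $z$.*

*(c) If the trade $\mathbf h\to\mathbf hM$ has cost $u$, then for every positive vector $\mathbf x$,*
$$V((\mathbf hM)\circ\mathbf x)\le V(\mathbf h\circ\mathbf x)+Cu\,(\max\mathbf x/\min\mathbf x-1).$$

*Proof.* The function $\log|\mathbf h|$ is increasing and concave, gains $\log t$ when $\mathbf h$ is multiplied by $t$, is not increased by a trade, and is convex in the logarithms of the holdings. Value iteration preserves these five properties. For concavity use (T1), and for trades use (T2). For convexity, note that the logarithm of each nonzero coordinate of $(\mathbf h\circ e^z)M$ is convex in $z$. So $V$ and $U$ have the five properties, and (a) follows from (T3).

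Monotonicity and scaling give the Lipschitz bound in (b). Concavity on the face of the orthant containing $\mathbf h$ gives a vector $\beta$ with
$$V(\mathbf h\circ e^z)\le V(\mathbf h)+\sum_j\beta_j(e^{z_j}-1).$$
The left side is convex in $z$ and touches this smooth majorant at $0$. Hence $\beta$ is its gradient there, and the left side is at least $V(\mathbf h)+\beta\cdot z$. By monotonicity and scaling, $\beta$ is a probability vector. This proves (b) for $|z|\le1$, and the Lipschitz bound covers $|z|>1$.

Put $t=e^\kappa\|\mathbf h-\tilde{\mathbf h}\|_1/|\tilde{\mathbf h}|$. By (T1) and (T3), $(1+t)\tilde{\mathbf h}$ can be traded into holdings at least $\mathbf h$. Hence $V(\mathbf h)-V(\tilde{\mathbf h})\le t$. Apply this to $(\mathbf hM)\circ\mathbf x$ and $(\mathbf h\circ\mathbf x)M$. Their $\ell^1$ distance is at most
$$(\max\mathbf x-\min\mathbf x)\sum_{j\ne l}h_jM_{jl}\le(\max\mathbf x-\min\mathbf x)\frac{u|\mathbf h|}{e^\kappa-1}.$$
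The second vector has total at least $e^{-\kappa}|\mathbf h|\min\mathbf x$ and value at most $V(\mathbf h\circ\mathbf x)$. This gives (c). ∎

Write $\mathbb E_s$ and $\hat{\mathbb E}_s$ for expectations given $\mathcal F_s$ under $\mathbb P_a$ and $\mathbb P_{\hat a}$. At a date $t$, let $\hat{\mathbf h}_t$ be the holdings of Strategy 1 just before trading, and let $\mathbf h_t$ be those of another strategy. Put
$$R_t=V(\mathbf h_t,Y_t)-V(\hat{\mathbf h}_t,Y_t).$$
The cost paid by the other strategy during $I$ is denoted by $\mathrm{cost}\,I$.

**Lemma 2.** *Let $a,\hat a\in\mathcal A_\Lambda$, and let $s<t\le s+1$ be dates.*

*(a) Let $\mathbf h^\circ$ be what $\mathbf h_s$ becomes by time $t$ without trading. There is a random $e\ge0$ such that*
$$V(\mathbf h_t,Y_t)\le V(\mathbf h^\circ,Y_t)+e,\qquad \hat{\mathbb E}_se\le C\sqrt{t-s}\ \hat{\mathbb E}_s\,\mathrm{cost}[s,t).$$
*The same holds for $U$.*

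*(b) $\hat{\mathbb E}_s(R_{s+1/n}-R_s)\le\kappa\delta+Cn^{-1/2}\,\hat{\mathbb E}_s\,\mathrm{cost}[s,s+1/n)$.*

*(c) In the unit of time following any bounded stopping time, Strategy 1 pays a cost with conditional mean at most $C$, under both laws.*

*Proof.* For (a), delete the trades one at a time, starting with the last, and use Lemma 1(c). Given the past at the time of a trade, the subsequent returns up to time $t$ satisfy $\hat{\mathbb E}(\max\mathbf x/\min\mathbf x-1)\le C\sqrt{t-s}$.

For (b), take $t=s+1/n$. Equation (4) gives
$$\hat{\mathbb E}_sU(\mathbf h^\circ,Y_t)\le V(\mathbf h_s,Y_s),\qquad \hat{\mathbb E}_sU(\hat{\mathbf h}_t,Y_t)=V(\hat{\mathbf h}_s,Y_s).$$
By Lemma 1(a), replacing $V$ by $U$ changes $R_t$ by at most $\kappa\delta$. Now apply (a).

For (c), compare Strategy 1 with an investor who has the same holdings at the first date of the interval and never trades. By (b) and Lemma 1(a), that investor is ahead after one unit of time by at most $2\kappa$ in $\mathbb P_{\hat a}$-expected log wealth. So (7) bounds the cost under $\mathbb P_{\hat a}$. The energy inequality bounds its second moment, and Cauchy–Schwarz with the Girsanov density gives the bound under $\mathbb P_a$. ∎

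Fix a smooth cutoff that equals 1 on the unit ball and vanishes outside the ball of radius 2. Let $\Pi_N$ be the Fourier multiplier given by this cutoff dilated by $N$, on the torus or on Euclidean space.

**Lemma 3.** *Let $G$ be a standard Brownian motion in $\mathbb R^m$. Let $g:\mathbb R^m\to\mathbb R^m$ be bounded, with no frequencies of modulus below $N\ge1$. Let $|\Psi(x)|\le1+|x|$, and let $\mathbb A$ be either $1$ or $\int_0^3G^j\,dG^l$. Then for every $q$,*
$$\Big|\mathbb E\Big\{\Psi(G_3)\,\mathbb A\int_1^2g(G_t)\cdot dG_t\Big\}\Big|\le C_qN^{-q}\|g\|.$$

*Proof.* Put $\mathbb A_t=\int_0^tG^jdG^l$. Itô's formula and time reversal of the Brownian bridge give
$$\mathbb E\{\mathbb A_t\mid G_t=x\}=\alpha_t(x):=\tfrac12(x^jx^l-t1_{\{j=l\}}).$$
Therefore $\mathbb E\{\Psi(G_3)\mathbb A_3\mid\mathcal F_t\}=u(t,G_t)\mathbb A_t+u_1(t,G_t)$, where, with $\zeta=G_3-G_t$,
$$u(t,x)=\mathbb E\Psi(x+\zeta),\qquad u_1(t,x)=\mathbb E\{\Psi(x+\zeta)(x^j\zeta^l+\alpha_{3-t}(\zeta))\}.$$
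For $t\le2$ these functions are smooth, and each derivative has polynomial growth, uniformly in $t$ and $\Psi$. The martingale has integrand $\mathbb A_t\nabla u+uG_t^j\mathbf e_l+\nabla u_1$, where $\mathbf e_l$ is the $l$-th unit vector. In the case $\mathbb A=1$ the integrand is $\nabla u$.

Use the Itô isometry and condition on $G_t$. The expectation becomes $\int_1^2\!\int g(x)\cdot f_t(x)\,dx\,dt$, where $f_t$ contains the Gaussian density of $G_t$ as a factor. The $f_t$ therefore form a bounded set of Schwartz functions. Finally, $\int g\cdot\Pi_{N/3}f_t=0$ and $\|f_t-\Pi_{N/3}f_t\|_{L^1}\le C_qN^{-q}$. ∎

**Proof of Theorem 1.** We may assume that $\eta<1$. A quantity is called *negligible* if it is $O(\varepsilon^q)$ for every $q$, and $o(1)$ refers to $\varepsilon\to0$. Put
$$D_t=\log(S_t/\hat S_t),\qquad L=\lceil\varepsilon^{\eta-1}\rceil,\qquad\kappa_1=2\kappa+\log2,\qquad H=20\kappa_1.$$
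We shall prove that, for every bounded stopping time $\varsigma$,

$$\mathbb P_a\{D_t\ge D_\varsigma+H\text{ for some }t\in[\varsigma,\varsigma+L]\mid\mathcal F_\varsigma\}\le\tfrac12 .\tag{8}$$

To see that this suffices, consider the successive times at which $D$ has risen by $H$ since the previous such time, starting from time 0. Let $\mathcal N$ be the number of them in $(0,T]$. By (8), each gap exceeds $L$ with conditional probability at least $1/2$. At most $T/L$ such gaps fit into $[0,T]$, so
$$\mathbb P_a\{\mathcal N\ge j\}\le2^{T/L}(3/4)^j.$$
Both $D_0$ and the upward jumps of $D$ are at most $\kappa$. Hence $\sup_{t\le T}D_t\le(\mathcal N+1)(H+\kappa)$, and the theorem follows.

*Step 1: a bounded comparison process.* Rescale both accounts to have wealth 1 at time $\varsigma$. An auxiliary investor owns half of each. When $D$ first reaches $D_\varsigma+H$, this investor converts the competitor's half to the proportions of Strategy 1, and follows Strategy 1 afterwards.

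From now on $\mathbf h$ and $R$ refer to the auxiliary investor. The ratio $|\mathbf h|/|\hat{\mathbf h}|$ stays in $[1/2,e^{H+\kappa}]$. So $R$ is bounded and $R\ge-\kappa_1$. After a conversion, $R\ge H-\kappa_1$. Relabel the first date strictly after $\varsigma$ as time 0. Strategy 1 does not trade in between, so $R_0\le\kappa_1$ with probability $1-o(1)$. Put
$$Z_t=\varphi(R_t),\qquad\varphi(x)=\log(1+e^{-x/H}).$$
The function $\varphi$ is decreasing and convex, $|\varphi'|\le1/H$, and $\varphi''$ is bounded. On the range of $R$ we have $\varphi''\ge c$.

All expectations are now conditional on $\mathcal F_\varsigma$. It is enough to prove

$$\mathbb E(Z_L-Z_0)\ge-o(1).\tag{9}$$

Indeed, $\varphi(0)-\varphi(H)>1/3$, so (9) bounds the probability in (8) by $6\kappa_1/H+o(1)<1/2$.

*Step 2: decomposition.* Let $\lambda(I)$ be the length of $I$ plus the costs paid during $I$ by the auxiliary investor and by Strategy 1. The wealth ratio is bounded, so Lemma 2(c) and (7) give, for bounded stopping times $\vartheta\ge0$,

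$$\hat{\mathbb E}_\vartheta\lambda[\vartheta,\vartheta+1)+\mathbb E_\vartheta\lambda[\vartheta,\vartheta+1)\le C.\tag{10}$$

For a date $s$, write $s^+=s+1/n$. Since $n\ge\varepsilon^{-2}$, Lemma 2(b) gives
$$\hat{\mathbb E}_s(R_{s^+}-R_s)\le\nu_s:=C\varepsilon\,\hat{\mathbb E}_s\lambda[s,s^+).$$
The properties of $\varphi$ then imply
$$k_s:=\hat{\mathbb E}_s(Z_{s^+}-Z_s)+\nu_s\ \ge\ c\,\hat{\mathbb E}_s(Z_{s^+}-Z_s)^2 .$$
Let $k(I)$ and $\nu(I)$ be the sums of these nonnegative variables over the dates in $I$. The process $B=G-\int\hat a(Y)\,dt$ is a Brownian motion under $\mathbb P_{\hat a}$. By martingale representation there is a predictable $\Gamma$ such that, for every interval $I=[s,t)$ between dates,

$$Z_t-Z_s=\int_I\Gamma\cdot dB+k(I)-\nu(I),\qquad\hat{\mathbb E}_s\int_I|\Gamma|^2\le C\,\hat{\mathbb E}_sk(I).\tag{11}$$

Let $|I|\le1$. By (10) and the boundedness of $Z$, the measures $k,\nu,\lambda$ on $I$ satisfy the hypothesis of the energy inequality under $\mathbb P_{\hat a}$. So their masses have bounded second moments. Moreover, for $J=k$ and for $J=\lambda$,

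$$\hat{\mathbb E}_sJ(I)\le2\,\mathbb E_sJ(I)+Ce^{-c/|I|}.\tag{12}$$

For this, let $\mathcal L$ be the density process of $\mathbb P_a$ with respect to $\mathbb P_{\hat a}$, started at time $s$. Then $\mathbb E_sJ(I)=\hat{\mathbb E}_s\int_I\mathcal L\,dJ$. The mass before $\mathcal L$ first reaches $1/2$ is covered by the first term of (12). That level is reached during $I$ with probability at most $Ce^{-c/|I|}$, and the remaining mass has bounded conditional mean.

Put $g=a-\hat a$ and $\mathcal K=\mathbb E\,k[0,L)<\infty$. Applying (12) to each period and using (10) gives $\mathbb E\,\nu[0,L)\le C\varepsilon L=o(1)$. We have $dB=dW+g(Y)dt$. The integral $\int\Gamma\cdot dW$ is a $\mathbb P_a$-martingale, because $(\int_0^L|\Gamma|^2)^{1/2}$ is integrable by Cauchy–Schwarz. Thus (9) will follow from

$$\Big|\mathbb E\int_0^Lg(Y_t)\cdot\Gamma_t\,dt\Big|\le o(1)\,(1+\mathcal K).\tag{13}$$

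For a bounded function $f$ and a union $I$ of periods, Cauchy–Schwarz and (11), applied period by period, give the crude bound

$$\Big|\mathbb E\int_If(Y)\cdot\Gamma\Big|\le C\|f\|\sqrt{|I|\,\mathcal K}.\tag{14}$$

Let $N$ run through $N_0=\varepsilon^{-1/4},2N_0,4N_0,\dots$, ending at the first value $N_1\ge\varepsilon^{-1/2}$. Write $g=g_0+\sum_Ng_N$, where
$$g_0=\Pi_{N_0}g,\qquad g_N=(\Pi_{2N}-\Pi_N)g\ \ (N<N_1),\qquad g_{N_1}=g-\Pi_{N_1}g.$$
We have $\|\Pi_Nv\|\le C\|v\|$ and $\|\Pi_N\Delta w\|\le CN^2\|w\|$, and $g$ is bounded. Hence
$$\|g_0\|\le C\sqrt\varepsilon,\qquad\|g_N\|\le C\varepsilon N^2.$$
The function $g_N$ has no frequencies below $N$. By (14), $g_0$ contributes at most $C\sqrt{\varepsilon L\mathcal K}$ to (13), which is of the required size.

*Step 3: one frequency and one window.* Fix $N$, and let $A=C\varepsilon N^2$ be the bound on $\|g_N\|$. Put $\theta=\varepsilon^{-\eta/4}$, and let $\tau$ be $\theta/N^2$ rounded up to a multiple of $1/n$. For small $\varepsilon$,

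$$\varepsilon\le\tau\le2\varepsilon^{1/4},\qquad A\tau\le C\varepsilon\theta,\qquad A\sqrt\tau\le C\sqrt{\varepsilon\theta}.\tag{15}$$

Take an interval $I=[s,t)$ between dates, of length $3\tau$, with middle third $I_*$. Put $\bar k=\hat{\mathbb E}_sk(I)$ and $\bar\lambda=\hat{\mathbb E}_s\lambda(I)\ge\tau$. We claim that, up to a negligible term,

$$\Big|\mathbb E_s\int_{I_*}g_N(Y)\cdot\Gamma\Big|\le CA\big(\tau\sqrt{\bar k}+\theta\sqrt\tau\,\bar k+\theta\tau\bar\lambda\big).\tag{16}$$

We first remove the trades from the window. Let $\mathbf h^\circ,\hat{\mathbf h}^\circ$ and $e,\hat e$ be given by Lemma 2(a) for the two investors. Then $\hat{\mathbb E}_s(e+\hat e)\le C\sqrt\tau\bar\lambda$. With $V$ evaluated at the signal $Y_t$, put
$$Z^1=\varphi\big(V(\mathbf h^\circ)-V(\hat{\mathbf h}_t)\big),\qquad Z^\circ=\varphi\big(V(\mathbf h^\circ)-V(\hat{\mathbf h}^\circ)\big).$$
Lemma 2(b) for an investor who does not trade, together with Jensen's inequality, gives $\hat{\mathbb E}_sZ^1\ge Z_s-C\varepsilon\tau$. So the variable $Z_t+e-Z^1$, which is nonnegative, has mean at most $\bar k+C\sqrt\tau\bar\lambda$. Similarly, $V(\hat{\mathbf h}^\circ)+\hat e-V(\hat{\mathbf h}_t)$ is nonnegative and has mean at most $C\sqrt\tau\bar\lambda$. Therefore
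$$\hat{\mathbb E}_s|Z_t-Z^\circ|\le\bar k+C\sqrt\tau\bar\lambda .$$

By (i), the vector of log returns over $I$ equals $z_0+z_1$ up to an error $O(\tau^{3/2})$ in $L^2$, where
$$z_0=3\tau\rho(Y_s)+\sigma(Y_s)(G_t-G_s),\qquad z_1=\sum_{j\le p}\partial_j\sigma(Y_s)\int_I(G^j-G^j_s)\,dG .$$
Regard $Z^\circ$ as a function of the log returns, with $Y_t$ fixed, and put $\Phi=Z^\circ(z_0)+\nabla Z^\circ(z_0)\cdot z_1$. Lemma 1(b) and $\hat{\mathbb E}_s|z_1|^2\le C\tau^2$ give

$$\hat{\mathbb E}_s|Z_t-\Phi|\le\bar k+C\sqrt\tau\bar\lambda,\qquad\hat{\mathbb E}_s\Phi^2\le C.\tag{17}$$

Given $\mathcal F_s$, both $Y_t$ and $z_0$ are functions of $G_t-G_s$. After Brownian scaling by $\tau$, the variable $\Phi-Z_s$ is thus a linear combination, with bounded coefficients, of the terms $\Psi(G_3)\mathbb A$ of Lemma 3. The rescaled $g_N$ has no frequencies below $N\sqrt\tau\ge\sqrt\theta$. Put
$$\xi=\int_{I_*}g_N(Y)\cdot dB,\qquad\xi_0=\mathcal D\int_{I_*}g_N(Y)\cdot dG,$$
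where $\mathcal D$ is the density, on $I$, of the driftless law with respect to $\mathbb P_{\hat a}$. Lemma 3 says that $\hat{\mathbb E}_s\{\xi_0(\Phi-Z_s)\}$ is negligible. Up to this term, the Itô isometry and (11) give

$$\hat{\mathbb E}_s\int_{I_*}g_N\cdot\Gamma=\hat{\mathbb E}_s\big\{(\xi-\xi_0)(Z_t-Z_s)+\xi_0(Z_t-\Phi)-\xi\,(k(I)-\nu(I))\big\}.\tag{18}$$

In every $L^q$, the variables $\xi,\xi_0$ are $O(A\sqrt\tau)$ and $\mathcal D-1$ is $O(\sqrt\tau)$. Hence $\xi-\xi_0$ is $O(A\tau)$ in $L^2$. Expanding the square into one-period increments, and using that $Z$ is bounded, gives
$$\hat{\mathbb E}_s(Z_t-Z_s)^2\le C(\bar k+\varepsilon\bar\lambda).$$
Since $\varepsilon\le\bar\lambda$, the first term of (18) is at most $CA\tau(\sqrt{\bar k}+\bar\lambda)$ in absolute value.

The event that $|\xi|$ or $|\xi_0|$ exceeds $\theta A\sqrt\tau$ has negligible probability. It contributes a negligible amount to the other two terms, because their second factors have bounded second moments. Off this event, (17) bounds those terms by $C\theta A\sqrt\tau(\bar k+\sqrt\tau\bar\lambda)$.

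Finally, replacing $\hat{\mathbb E}_s$ by $\mathbb E_s$ on the left of (18) adds $\hat{\mathbb E}_s\int_{I_*}(\mathcal L-1)\,g_N\cdot\Gamma$. This is $O(A\tau\sqrt{\bar k})$ by Cauchy–Schwarz. So (16) holds.

*Step 4: summation.* Use the windows $[j\tau,(j+3)\tau)$ contained in $[0,L)$. There are at most $L/\tau$ of them, and each time lies in at most three. By (12) and (10),
$$\sum\mathbb E\,\bar k\le6\mathcal K+1,\qquad\sum\mathbb E\,\bar\lambda\le CL.$$
The middle thirds cover $[0,L)$ except for a set of length at most $3\tau$, on which we use (14). By (16), Cauchy–Schwarz and (15), the contribution of $g_N$ to (13) is at most
$$C\big(\sqrt{\varepsilon\theta L}+\theta^{3/2}\sqrt\varepsilon+\varepsilon\theta^2L\big)(1+\mathcal K)\le C\varepsilon^{\eta/8}(1+\mathcal K).$$
There are $O(\log(1/\varepsilon))$ values of $N$. This proves (13), and hence (9) and (8). ∎

**Proof of Theorem 2.** Fix a large $T=2^j$ and put
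$$\varepsilon=T^{\gamma-1}=\max\{T^{-4/(p+4)},T^{-2/p}\}.$$
An event has *high probability* if its complement has probability $O(T^{-q})$ for every $q$, uniformly in $a$. Write $X\prec u$ if, for every $\eta>0$, $|X|\le T^\eta u$ with high probability. We show that $a-\hat a=v+\Delta w$ with $\|v\|^2+\|w\|\prec\varepsilon$.

Let $P_t$ be convolution with $\phi_t$. Define random distributions $\mu$ and $J$ by
$$\mu(f)=\frac1T\int_0^Tf(Y_u)\,du,\qquad J(f)=\frac1T\int_0^Tf(Y_u)\,dG_u .$$
Then (6) equals $P_rJ/P_r\mu$.

*Step 1: concentration.* For a bounded measurable $f$,
$$\int_0^Tf(Y_u)\,du-T\int f\pi\ \prec\ \Big(T\int f^2\Big)^{1/2}+\|f\|.$$
Indeed, sample $Y$ along an arithmetic progression with spacing about $\log^2T$. Apart from the first point, the sample has a joint density at most twice that of independent $\pi$-distributed points. Rosenthal's inequality bounds all moments of the centred sum. Minkowski's inequality then allows integration over the starting point of the progression.

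For $r/2\le t\le1$, apply this to $\phi_t(y-\cdot)a$ and to $\phi_t(y-\cdot)$. In both cases $\|f\|$ and $\int f^2$ are at most $Ct^{-p/2}\le CT$. The second application shows that $\int_0^T\phi_t(y-Y)\,dW$ has quadratic variation $\prec Tt^{-p/2}$. Hence

$$\|P_t(J-\pi a)\|\prec(Tt^{p/2})^{-1/2},\qquad r/2\le t\le1.\tag{19}$$

The bound is uniform in $t$ and $y$. By the Burkholder–Davis–Gundy inequality and Sobolev embedding, the derivatives of these fields are $\prec T^C$, so a union bound over a grid of polynomial size suffices.

*Step 2: the denominator.* Itô's formula for $\phi_t(y-Y_u)$, and its expectation in the stationary regime, give
$$\partial_tP_t\mu=\operatorname{div}P_tJ'+\frac{\phi_t(\cdot-Y_T)-\phi_t(\cdot-Y_0)}T,\qquad\partial_tP_t\pi=\operatorname{div}P_t(\pi a').$$
Both $P_t\mu$ and $P_t\pi$ tend to 1 as $t\to\infty$, and $\|\nabla^iP_tf\|\le Ct^{-i/2}e^{-ct}\|f\|$ for $i=1,2$. For $t\le1$, the second identity therefore yields

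$$\|P_t\pi-\pi\|\le C\sqrt t,\qquad\|\nabla P_t\pi\|\le C\log(2/t),\qquad\|\Delta P_t\pi\|\le C/\sqrt t .\tag{20}$$

Integrate the difference of the two identities over $t\ge r$. By (19) and (20),

$$\|P_r\mu-\pi\|\prec\sqrt r+T^{-1/2}+\int_r^1t^{-1/2}(Tt^{p/2})^{-1/2}dt\prec\sqrt r+T^{-1/2}\prec\sqrt\varepsilon.\tag{21}$$

In particular, $c\le P_r\mu\le C$ with high probability. The drift part of (6) is an average of values of $a$. The martingale part of $P_rJ(y)$ has quadratic variation at most $CP_r\mu(y)/\log^2T$. By the exponential martingale inequality and the grid argument, the projection in Strategy 2 is inactive with high probability.

*Step 3: the error.* On this event the function $e=\pi a-P_rJ$ is bounded by $C$, and

$$\pi(a-\hat a)=e+\hat a\,(P_r\mu-\pi).\tag{22}$$

The function $u\mapsto u(Tu^{p/2})^{-1/2}$ is monotone, and it is $\prec\varepsilon$ at both $u=r$ and $u=2\sqrt\varepsilon$. So for $0<t\le\sqrt\varepsilon$, (19) gives
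$$\|P_te\|\le\|(P_t-P_{t+r})(\pi a)\|+\|P_{t+r}(J-\pi a)\|\prec\frac rt+\frac\varepsilon{t+r}\prec\frac\varepsilon t .$$
Put $w_0=-\frac12\int_0^{\sqrt\varepsilon}P_te\,dt$. Then $e=P_{\sqrt\varepsilon}e+\Delta w_0$. Using also $\|P_te\|\le C$, we obtain
$$\|P_{\sqrt\varepsilon}e\|\prec\sqrt\varepsilon,\qquad\|w_0\|\prec\varepsilon,\qquad\|\nabla w_0\|\prec\sqrt\varepsilon,\qquad\|\Delta w_0\|\le C.$$
By (20), the smooth function $\psi=1/P_\varepsilon\pi$ satisfies
$$\|\psi-1/\pi\|\prec\sqrt\varepsilon,\qquad\|\nabla\psi\|\prec1,\qquad\|\Delta\psi\|\prec\varepsilon^{-1/2}.$$
Now use (21), (22) and the identity $\psi\Delta w_0=\Delta(\psi w_0)-2\nabla\psi\cdot\nabla w_0-w_0\Delta\psi$. They give $\|a-\hat a-\Delta(\psi w_0)\|\prec\sqrt\varepsilon$. This is the required decomposition, with $w=\psi w_0$.

*Step 4: the epochs.* Take $\eta$ small. Given $\mathcal F_T$, the market after time $T$ is again of the form (1), and $\hat a$ is fixed. With high probability, Theorem 1 applies with $\Lambda+1$ in place of $\Lambda$ and $\varepsilon T^\eta$ in place of $\varepsilon$. The condition on $n=T^2$ holds because $\varepsilon\ge1/T$. Thus, throughout $[T,2T)$, the increase of $\log(S_t/\hat S_t)$ is at most $C(T^{\gamma+2\eta}+x)$, except with conditional probability $e^{-x}$.

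Taking $x=\log T$, using the Borel–Cantelli lemma and summing over the epochs gives the almost sure assertion, since $\eta$ is arbitrary. Integrating in $x$ gives the bound in expectation. On the exceptional event, and in the finitely many initial epochs, Lemma 2(c) and (7) bound the conditional expected increase by $CT$, which is enough. ∎

**Proof of Theorem 3.** The market is built around a prescribed shadow price, that is, a frictionless price within the bid-ask spread (cf. Kallsen and Muhle-Karbe [14]). In this proof a prime denotes a derivative, and functions on the circle are evaluated at the first coordinate of the signal.

*Step 1: the market.* Choose disjoint closed arcs $I_+,I_-$ of the circle. Choose a smooth nonconstant $F$ with $F''\ge0$ on $I_+$, $F''\le0$ on $I_-$, and $F''=0$ elsewhere. Scale it so that $\|F'\|\le\Lambda$, and put $\beta=e^F/(1+e^F)$. Choose a smooth $\psi$ with $|\psi|\le\kappa$ and $\psi=\pm\kappa$ on $I_\pm$.

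Let the first asset satisfy
$$d\log s^{(1)}=F'\,dG^1-d\psi(Y^1)=(F'-\psi')\,dG^1-\tfrac12\psi''\,dt,$$
and let the other prices be constant. We use drifts whose only nonzero coordinate is $a^1=F'(\beta-\frac12)+g$, with $\|g\|\le\Lambda/2$.

Define the shadow wealth by counting each dollar in the first asset as $e^{\psi}$ dollars. Its logarithm differs from $\log S_t$ by at most $\kappa$. No trade increases it. Purchases of the first asset on $I_+$ and sales on $I_-$ preserve it. Let $x_t$ be the fraction of shadow wealth in the first asset. Between trades,
$$d\log\frac x{1-x}=F'\,dG^1,$$
and by Itô's formula the drift of log shadow wealth is $\frac12F'^2\beta^2+\beta F'g+u_t$, where

$$u_t=(x_t-\beta)F'g-\tfrac12F'^2(x_t-\beta)^2.\tag{23}$$

Only $u_t$ depends on the strategy.

There is an arc in $I_+$ on which $F',F''\ge c_0>0$. Let $O_1\subset\mathbb T^p$ be the slab over this arc, and let $O$ be the slab over its middle third. Place at least $c\ell^{-p}$ disjoint closed cubes $Q$ of side $\ell$ in $O$. Let $\chi_Q$ be a copy, supported in $Q$, of a fixed nonzero smooth bump with values in $[0,1]$. Put
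$$g=A\sum_Q\omega_Q\chi_Q,$$
where the $\omega_Q$ are independent, equal to $\pm1$ with probability $f/2$ each, and equal to 0 otherwise. Expectations now include this prior.

Put $\varepsilon=T^{\gamma-1}$. Take $\ell=T^{-1/(p+4)}$ if $p\le4$ and $\ell=T^{-1/p}$ if $p>4$, and
$$A=\alpha\varepsilon/\ell^2,\qquad\tau=\sqrt\varepsilon,\qquad f=c_1\ell^2/\tau.$$
Here $c_1\le1/2$ and then $\alpha$ will be chosen small. The constants $c,C$ do not depend on them. We have

$$A^2T\ell^p=\alpha^2,\qquad T\ell^p\ge1,\qquad f\le\tfrac12,\tag{24}$$

as well as $\ell^2\le\tau\le\ell$ and $Af=\alpha c_1\tau$.

*Step 2: an investor who does not know $\omega$.* We claim that, for large $T$,

$$\mathbb E\,u_t\le C\alpha^2A^2f^2\qquad(1\le t\le T).\tag{25}$$

Let $\bar\omega_Q=\mathbb E\{\omega_Q\mid\mathcal F_t\}$. Conditioning (23) on $\mathcal F_t$ and maximizing over $x_t$ gives
$$\mathbb E\,u_t\le\tfrac12A^2\sum_Q\mathbb E\{\bar\omega_Q^2;\,Y_t\in Q\}.$$
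The bumps have disjoint supports, so the likelihood factorizes over the cubes. Fix $Q$. Let $\mathbb E^\circ$ refer to the prior with $\omega_Q$ set to 0, and let $L^\pm_t$ be the likelihood ratios of $\omega_Q=\pm1$ against $\omega_Q=0$. The full mixture has density
$$\bar L=1-f+\tfrac f2(L_t^++L_t^-)\ge\tfrac12$$
with respect to that law, and $\bar\omega_Q=\frac f2(L^+_t-L^-_t)/\bar L$. Hence
$$\mathbb E\{\bar\omega_Q^2;Y_t\in Q\}\le f^2\sum_\pm\mathbb E^\circ\{(L_t^\pm-1)^2;\,Y_t\in Q\}.$$
It remains to bound each expectation on the right by $C\alpha^2\ell^p$. Drop the sign from the notation.

By the Gaussian bounds and (24), under any bounded drift and from any starting point, $\int_0^TA^2\chi_Q(Y)^2$ has mean at most $A^2(1+CT\ell^p)\le C\alpha^2$. By Girsanov's theorem, $\mathbb E^\circ L_s^2$ is the mean of $\exp\int_0^sA^2\chi_Q(Y)^2$ under a bounded drift. For small $\alpha$, the energy inequality gives $\mathbb E^\circ(L_s-1)^2\le C\alpha^2$ for all $s\le T$.

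Write $L_t=L_{t-1}\tilde L$, so that
$$(L_t-1)^2\le2(L_{t-1}-1)^2+2L_{t-1}^2(\tilde L-1)^2 .$$
Condition on $\mathcal F_{t-1}$ and on the other signs. The event $Y_t\in Q$ then has probability at most $C\ell^p$, which settles the first term. The time spent in $Q$ during $[t-1,t]$ has $q$-th moment $O(\ell^q)$ for every $q$, by the Gaussian bounds and the energy inequality. The Burkholder–Davis–Gundy inequality therefore bounds the $2q$-th moment of $\tilde L-1$ by $C_q\ell^q$. With $q=p+1$, the conditional mean of $(\tilde L-1)^21_{\{Y_t\in Q\}}$ is at most
$$C\alpha^2\ell^p+C\alpha^{-2p}\ell^{p+1}.$$
For large $T$ this settles the second term, and (25) follows.

*Step 3: an investor who knows $\omega$.* This investor buys ahead of schedule in the positive cubes. For a constant $0<\lambda\le c_0/2$ put
$$\zeta_t=\lambda\big(\tau-\text{time spent in }O_1\text{ since the last visit to a positive cube}\big)^+,$$
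with $\zeta_t=0$ before the first visit. Keep $\log(x_t/(1-x_t))=F+\zeta_t$. The trading needed to do so changes the log odds by $\frac12F''dt+d\zeta$. It has total variation $O(T)$, and consists of purchases on $I_+$ and sales on $I_-$. So no shadow wealth is lost after the initial trade.

This plan is a limit of strategies with finitely many trades. Rebalance to its target on a grid. The loss in one period is at most a constant times the variation of the planned trading, multiplied by the oscillation of $\psi(Y^1)$ in that period. The expected log wealth therefore converges as the mesh tends to zero.

On the positive cubes $x_t-\beta\ge c\lambda\tau$. Everywhere, $0\le x_t-\beta\le\lambda\tau1_{\{\zeta_t>0\}}$. For $t\ge2$ the density of $Y_t$ is at least $c$, so (23) gives
$$\mathbb E\,u_t\ge\lambda\tau A\,\big(cf-C\,\mathbb P(E)\big)-C\lambda^2\tau^2,$$
where $E$ is the event that $Y_t$ is in a negative cube and $\zeta_t>0$.

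On $E$, during $[t-\tau,t]$ the signal either was outside $O_1$ or visited a positive cube. The first alternative, together with $Y_t\in O$, has probability at most $Ce^{-c/\tau}$. For the second, note that given $\omega$ the density of $Y_{t-\tau}$ is at most $C$. The Girsanov density on $[t-\tau,t]$ is at most 2, except with probability $Ce^{-c/\tau}$. Up to a constant factor and this error, we may thus replace the signal by a Brownian motion that starts uniformly and is independent of $\omega$. Such a motion visits on average at most $C\tau/\ell^2$ cubes in time $\tau$. Two given distinct cubes are respectively negative and positive with probability $f^2/4$. Hence
$$\mathbb P(E)\le Cf^2\tau/\ell^2+Ce^{-c/\tau}=(Cc_1+o(1))f.$$

Fix $c_1$ small. Then take $\lambda=c_2Af/\tau=c_2c_1\alpha$ with $c_2$ small. We obtain $\mathbb E\,u_t\ge c_3A^2f^2$ for $2\le t\le T$, where $c_3>0$ does not depend on $\alpha$. Together with (25), this shows that the regret of any strategy, averaged over the prior, is at least
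$$(c_3-C\alpha^2)\,TA^2f^2-C=(c_3-C\alpha^2)\,\alpha^2c_1^2\,T^\gamma-C.$$
A small fixed $\alpha$ gives the first assertion.

*Step 4: no transaction cost.* Keep the same prices, and take $\ell=T^{-1/p}$, $A=\alpha$ and $f=1/2$. Then (24) still holds. Let $x_t$ now be the actual fraction of wealth in the first asset.

Off $O$, the drift of log wealth does not depend on $\omega$, and the informed investor maximizes it pointwise. On $O$ the function $\psi$ is constant, so the part of the drift that depends on the strategy is again (23). There the informed investor takes $x=\beta+g/F'$, which lies in $[0,1]$ for small $\alpha$. This earns $\frac12\mathbb E\,g(Y_t)^2\ge c\alpha^2$ per unit time for $t\ge1$, and rebalancing on fine grids approximates it. By Step 2, an uninformed investor earns at most $C\alpha^4$ per unit time on $O$. For small $\alpha$ this gives $\mathcal R_T\ge cT$ for all large $T$. ∎
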